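# Local Optima in Contrastive Learning Are Complete for Local Search over the Reals

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic task in contrastive learning is to embed $n$ items in $\mathbb R^d$ so as to maximize the weight of satisfied triplets "$x$ is at least as close to $y$ as to $z$". It is $\mathsf{PLS}$-hard to find an embedding that no relocation of a single item improves. We ask whether this problem belongs to $\mathsf{PLS}$, and whether its solutions can even be written down. On the line the answer is yes. In every fixed dimension $d\ge2$, we prove that the problem is complete for the real-number analogue of $\mathsf{PLS}$. For unweighted triplets, where local search stops after linearly many moves, it is polynomial-time equivalent to $\mathsf{PosSLP}$. Unconditionally, all local optima of an instance may have doubly exponential aspect ratio, and the numbers needed to express local optima are exactly those constructible by ruler and compass. In the plane, $\mathsf{PosSLP}$-hardness and the aspect ratio bound persist for weighted triplets with strict inequalities. When $n^{\varepsilon}\le d\le n-5$, finding a local optimum is $\mathsf{NP}$-hard.

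## 1 Introduction

Distance comparisons are a standard form of supervision for learning representations, from non-metric multidimensional scaling (Kruskal, 1964) to anchor-positive-negative triplets (Schroff et al., 2015). Satisfying as many comparisons as possible is intractable, and under the Unique Games Conjecture so is beating a random embedding (Arvanitakis et al., 2026a). It is therefore natural to settle for a local optimum.

**Local optima of contrastive objectives.** Yan et al. (2025) proved that finding a local optimum of triplet maximization is $\mathsf{PLS}$-hard in every fixed dimension, and that finding a stationary point of the Triplet Loss is $\mathsf{CLS}$-hard. Vlatakis-Gkaragkounis and Xiong (2026) matched the second bound for large margins. The first is sometimes summarized as $\mathsf{PLS}$-completeness (Arvanitakis et al., 2026b), but we know of no matching upper bound.

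There is an obstacle to such a bound. Solutions of a $\mathsf{PLS}$ problem are short strings. A relocated point, however, is computed from points that were themselves relocated, so the required precision can grow with every move.

> **Motivating Questions:** *Does every instance have a locally optimal embedding that can be written down? Is finding one a problem in $\mathsf{PLS}$, and if not, what is its complexity?*

### 1.1 Our contributions

We determine the complexity of the problem in every fixed dimension. The answer changes between the line and the plane, and changes again when the dimension grows with $n$.

**Proving hardness beyond $\mathsf{PLS}$.** The class $\mathsf{PLS}$ (Johnson et al., 1988) describes local search with Boolean circuits. Approximate versions with real inputs remain in $\mathsf{PLS}$ (Daskalakis and Papadimitriou, 2011). We use the exact version, denoted $\mathsf{PLS}_{\mathbb R}$, in which states are real vectors and circuits are algebraic. This follows the passage from $\mathsf{PPAD}$ to $\mathsf{FIXP}$ (Etessami and Yannakakis, 2010).

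The benchmark problem for exact arithmetic is $\mathsf{PosSLP}$: decide whether a circuit over $\{0,1,+,-,\times\}$ computes a positive integer. It lies in the counting hierarchy and is at least as hard as comparing sums of square roots (Allender et al., 2009). It is not known to be in $\mathsf{NP}$.

**Theorem** (Abridged; see Theorems 3.1, 3.2, 4.1, 4.2 and Corollary 3.7). *Finding a local optimum of triplet maximization is $\mathsf{PLS}$-complete for $d=1$, $\mathsf{PLS}_{\mathbb R}$-complete for every fixed $d\ge2$, and $\mathsf{NP}$-hard for $n^\varepsilon\le d\le n-5$. For fixed $d\ge2$, finding just the objective value of a local optimum is not in $\mathsf{PLS}$ unless $\mathsf{PosSLP}\in\mathsf{NP}\cap\mathsf{coNP}$. Unconditionally, some instances require exponentially many bits of precision in every local optimum.*

Related phenomena are known when *all* constraints must hold (Mnëv, 1988; Goodman et al., 1989). Closest to our setting, Peters (2017) showed that realizing Euclidean preferences is $\exists\mathbb R$-complete and can require exponentially many bits. These results do not apply to local optima, which may violate the constraints that make a realization complicated.

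**Challenges and proof ideas.** We borrow hierarchies of weights and the simplex gadget from Yan et al. (2025). We also use two copies of a circuit that take turns (Krentel, 1990; Schäffer and Yannakakis, 1991), and geometric arithmetic in the tradition of von Staudt.

There are two main difficulties. First, a point may be unable to reach its one correct location because a less important point occupies it. We therefore push each point beyond its target, require its competitors to lie farther out still, and only then pull it back.

Second, making each gate heavier than all gates that read it gives exponential weights, which would say nothing about unweighted instances. We instead run the computation along a path that can advance and retract, as in reversible computation (Bennett, 1973). Linearly decreasing weights then suffice.

## 2 Preliminaries

### 2.1 Contrastive triplets and levels of weights

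We use the model of Yan et al. (2025), in which embeddings are injective. We identify items with their positions, write $|xy|$ for Euclidean distance, and call an unoccupied point *free*.

> **LocalContrastive-Euclidean Problem.**
>
> **Input:** A set of $n$ items and triplets $(x,y,z)$ with non-negative integer weights. A triplet is satisfied if $|xy|\le|xz|$. The *value* of an embedding is its satisfied weight.
>
> **Output:** An embedding in $\mathbb R^d$ whose value cannot be increased by moving one item to a free point.

An instance is *unweighted* if all weights are 1, with repeated triplets allowed. The *value version* asks only for the value of some local optimum. The *aspect ratio* of an embedding is its largest distance divided by its smallest.

Any comparison of two distances with a common endpoint is a triplet. An *equality* $|xy|=|xz|$ stands for the two opposite triplets. Together they contribute a constant plus the indicator of the equality. We write $[\cdot]$ for indicators.

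Our instances are divided into *levels*, listed from heaviest to lightest. Each triplet has an integer relative weight, which is 1 unless stated otherwise. This is multiplied by a unit for its level that exceeds the total weight of all later levels. Thus a move is improving if it gains on one level and loses nothing on earlier ones. We often use that an infinite set contains a free point.

### 2.2 Local search over the reals and $\mathsf{PLS}_{\mathbb R}$

An *algebraic circuit* has constants $0,1$ and gates $+,-,\times,\div,\sqrt{\cdot}$ and $[\,\cdot\ge0]$. Undefined operations return 0. Polynomial-time algorithms using these operations on real numbers unroll into polynomial-size circuits in the usual way.

> **AlgebraicLocalOpt Problem.**
>
> **Input:** Algebraic circuits $g:\mathbb R^k\to\mathbb R^k$ and $h:\mathbb R^k\to\{0,\dots,2^b-1\}$, where $b$ test gates give the bits of $h$.
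>
> **Output:** A point $x\in\mathbb R^k$ with $h(g(x))\le h(x)$.

A *reduction* computes, in ordinary polynomial time, a target instance and an algebraic circuit that maps its solutions to solutions of the original instance. The class $\mathsf{PLS}_{\mathbb R}$ consists of the search problems that reduce to AlgebraicLocalOpt. It contains $\mathsf{PLS}$, since algebraic circuits simulate Boolean ones.

## 3 Completeness in fixed dimension

### 3.1 The case $d=1$

**Theorem 3.1.** *For $d=1$, LocalContrastive-Euclidean is $\mathsf{PLS}$-complete.*

**Proof.** Hardness is Theorem 3.1 of Yan et al. (2025). For membership, fix an embedding and its left-to-right order. Each satisfied triplet becomes a homogeneous linear inequality with coefficients in $\{0,\pm1,\pm2\}$. Add the requirement that consecutive gaps are at least 1.

A multiple of the embedding satisfies this system. Linear programming therefore finds an embedding of at least the same value, with bit size bounded by a fixed polynomial in $n$. Take the embeddings within this bound as the feasible solutions.

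As one item moves, each triplet changes status at no more than two points. To find an improving move, try each such point that is free, and a free point in each interval that they determine. After the move, restore the size bound by linear programming. ∎

### 3.2 Completeness for every fixed $d\ge2$

**Theorem 3.2.** *For every fixed $d\ge2$, LocalContrastive-Euclidean is $\mathsf{PLS}_{\mathbb R}$-complete. The reduction from $(g,h)$ uses weights at most $2^b$ times a polynomial in the circuit size. Moreover, the value of a local optimum determines $h(x)$ in polynomial time, where $x$ is the solution it encodes.*

Membership rests on the following lemma. Omitted proofs are in Appendix A.

**Lemma 3.3.** *For fixed $d$, polynomially many algebraic operations suffice to find an improving move or determine that none exists.*

Let $h$ be 0 on non-injective maps and one plus the value on embeddings. Let $g$ send non-injective maps to a fixed embedding, and otherwise perform an improving move if there is one. This proves membership.

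We prove hardness in three steps, first for $d=2$.

#### Step 1: Bounded programs

Put $\mu=1024$. A *bounded program* has inputs in $[-1,1]$, constants $0,1$, and a sequence of assignments to fresh variables, of the forms
$$y=\tfrac{p+q}2,\qquad y=2p-q,\qquad y=\operatorname{sgn}p,\qquad y=p^2/\mu,\qquad y=\sqrt{\mu p}.$$
Here $\operatorname{sgn}0=1$. On every input, all variables must stay in $[-1,1]$, and the last two operations must receive positive arguments.

Decode a pair $(p,q)$ as $p/q$ if $q>0$, and as 0 otherwise. For $r\in[-1,1]^{2k}$, let $\langle r\rangle\in\mathbb R^k$ be the decoded vector.

**Lemma 3.4.** *One can construct in polynomial time a bounded program that, on input $r$, computes the bits of $h(\langle r\rangle)$ and a vector $r'$ with $\langle r'\rangle=g(\langle r\rangle)$.*

We may assume that each bit has its own assignment. Take two copies of the program, indexed by $\sigma\in\{0,1\}$, with inputs $r^\sigma$. Append to copy $\sigma$ a *tail* of assignments $r^{1-\sigma}_i=(r'_i+r'_i)/2$. The tail writes the output of one copy into the input of the other.

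The program variables are called *registers* and have domain $[-1,1]$. The constants are registers with one-point domains.

#### Step 2: Two chains

We translate each copy into a *chain* of variables $z_0,\dots,z_T$, where $z_0$ has domain $\{0\}$. Step $j$ has one of the following conditions on $a=z_{j-1}$, $z=z_j$ and possibly a register $r$.

| Step | Condition | Step | Condition |
|---|---|---|---|
| Neg | $a+z=0$ | Ext$_r$ | $2a=z+r$ |
| Shift | $a+z=-2$ | Turn | $z=a$ |
| Wrap | $a+z\in\{-2,2\}$ | Sq | $(2+a)^2=\mu(2+z)$ |
| Avg$_r$, Check$_r$ | $2z=a+r$ | Root | $\mu(2+a)=(2+z)^2$ |

The *window* of $z$ is $\{0\}$ for a Check step and $(-2,2]$ otherwise. An assignment to $y$ becomes the block
$$\text{Neg},\ \text{Ext}_p,\ \textit{core},\ \text{Neg},\ \text{Neg},\ \text{Check}_y .$$
A block starts from 0, so its core starts from $-p$. If $\hat y$ is the correct result of the assignment, the conditions of the core have the following unique solutions within the windows.

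| Assignment | Core | Successive values |
|---|---|---|
| $(p+q)/2$ | Neg, Avg$_q$, Neg | $p,\ \hat y,\ -\hat y$ |
| $2p-q$ | Neg, Ext$_q$, Neg | $p,\ \hat y,\ -\hat y$ |
| $\operatorname{sgn}p$ | Neg, Wrap, Avg$_p$, Neg | $p,\ 2\hat y-p,\ \hat y,\ -\hat y$ |
| $p^2/\mu$ | Shift, Turn, Sq, Shift | $p-2,\ p-2,\ \hat y-2,\ -\hat y$ |
| $\sqrt{\mu p}$ | Shift, Root, Turn, Shift | $p-2,\ \hat y-2,\ \hat y-2,\ -\hat y$ |

The final Check is solvable exactly when $y=\hat y$. Call the last variable of the core the *source* $s_y$. The second variable in each of the last two cores is *vertical*. All other variables of the construction are *horizontal*.

For $j\ge1$, the domain of $z_j$ is its window together with one *parking value*. This is 8 for horizontal variables and 64 for vertical ones. A variable in its window is *active*.

No condition holds when $a$ or $z$ is parked. For the linear conditions this follows directly from the ranges. For Sq and Root, let $w$ be the vertical variable and $u$ the horizontal one. Then $(2+w)^2/\mu$ is at most $1/64$ if $w$ is active and lies in $(4,5)$ if $w$ is parked, whereas $2+u\in(0,4]\cup\{10\}$.

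Give each vertical variable $w$ a *brake* $\beta_w$ with domain $\{64,65\}$. Add a *controller* $c$ with domain $\{0,11,22,33\}$, and name its four states $(\sigma,0)$ and $(\sigma,1)$ for $\sigma\in\{0,1\}$.

There are two levels of rewards. The heavier level gives step $j$ of each chain the reward
$$(T+1-j)\big([z_j\text{ is parked}]+[\text{condition }j\text{ holds}]\big).$$
The lighter level has the following terms, for both values of $\sigma$.

- **Type A (Advance).** $2[z_j\text{ is active}]$ for every step.
- **Type B (Write).** $[s_y+y=0]$ for every assignment.
- **Type C (Retract).** For each horizontal $z_j$ of chain $1-\sigma$ with $j\ge1$, the term $4[c=(\sigma,0),\,z_j=8]$. For each vertical $w$ of that chain,
$$4[w=\beta_w]+5[c=(\sigma,0),\,\beta_w=64]+5[c\ne(\sigma,0),\,\beta_w=65].$$
- **Type D (Finish).** $K[c=(\sigma,0)]+2K[c=(\sigma,1),\,z^\sigma_T=0]$, where $K=5T+1$.
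- **Type E (Potential).** $L2^i[c\in\{(\sigma,0),(\sigma,1)\},\,s=-1]$ for $0\le i<b$, where $s$ is the source of bit $i$ of $h$ in chain $\sigma$. Here $L$ is one more than the sum of all coefficients in Types A–D.

**Lemma 3.5.** *Suppose that no change of one variable within its domain increases the reward. Then $c=(\sigma,1)$ for some $\sigma$, chain $\sigma$ is entirely active, and $x=\langle r^\sigma\rangle$ satisfies $h(g(x))\le h(x)$. The heavier level attains its maximum, and the lighter reward lies in $[Lh(x),Lh(x)+L)$.*

**Proof.** Call step $j$ *valid* if $z_j$ is parked or its condition holds. These two events are exclusive. If step $j$ is invalid, parking $z_j$ gains $T+1-j$ and loses at most $T-j$ on the heavier level. Hence all steps are valid. The active variables of each chain therefore form a prefix, which follows the program correctly.

Call chain $1-\sigma$ *reversed* if $c=(\sigma,0)$. Since $5>4$, a brake equals 64 exactly when its chain is reversed. We make two observations.

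*A reversed chain has $z_1,\dots,z_T$ parked.* Otherwise, park its last active variable. All steps stay valid. The change gains 4 in Type C and loses at most 3 in Types A and B. The Type D and E terms of this chain vanish.

*A chain that is not reversed can stop only in its tail, and only if the other chain has an active step.* Consider its first parked variable. If the condition had a solution in the window, activating the variable would gain 2 and lose nothing. So the step is Check$_y$, with $y\ne-s_y$. Setting $y=-s_y$ gains 1 in Type B, so this change must invalidate an active step involving $y$. No earlier step of the same chain involves $y$. Thus that step is in the other chain, and $y$ is an input of the other copy.

Suppose that $c=(\sigma,0)$. By the two observations, chain $\sigma$ is entirely active. Changing $c$ to $(\sigma,1)$ gains $K$ in Type D and loses at most $5T$ in Type C, a contradiction. Hence $c=(\sigma,1)$ for some $\sigma$.

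If $z_T^\sigma$ were parked, changing $c$ to $(\sigma,0)$ would again gain $K$ and lose at most $5T$. So chain $\sigma$ is entirely active, and $\langle r^{1-\sigma}\rangle=g(x)$. The other chain is not reversed, so it is active up to its tail.

Type E therefore contributes $Lh(x)$, and would contribute $Lh(g(x))$ after changing $c$ to $(1-\sigma,1)$. Types A–D total less than $L$, which proves the remaining claims. ∎

#### Step 3: Realizing the rewards by triplets

Each variable $u$ becomes an item and receives a *station* $o(u)\ge2048$, which is a multiple of 512. A horizontal variable with value $\xi$ sits at $(o(u)+4+2\xi,\,0)$. A vertical one sits at $(o(u),\,\pm(4+2\xi))$.

Controller states are 11 apart, and the horizontal domains paired with them have diameter at most 10. Hence $[c=\gamma,u=\theta]=[c+u=\gamma+\theta]$. These terms, Type B, and the conditions Neg, Shift and Wrap are therefore all built from *sum terms* $[u+v=\kappa]$, with $u,v$ horizontal and $\kappa$ an integer in $[-2,98]$.

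We choose the stations so that the following hold.

1. In Avg$_r$ and Check$_r$, $2o(z)=o(a)+o(r)$. In Ext$_r$, $2o(a)=o(z)+o(r)$.
2. A vertical variable $w$ shares its station with its brake and its Turn neighbor. Its Sq or Root neighbor has station $o(w)-512$.
3. No other stations coincide. For each sum term, $(o(u)+o(v))/2$ is not a station.

To achieve this, give a free station parameter to each register, to $c$, to each $z_0$, and to each output of Neg, Shift or Wrap. Conditions 1 and 2 determine the other stations. They have the forms $(t+t_r)/2$, $2t-t_r$, $t$ or $t\pm512$, where $t$ is the latest parameter in the chain and $t_r$ belongs to a register.

No coincidence forbidden by condition 3 holds identically. Indeed, different stations have different forms. The midpoint for Type B is not a station form, because a source is followed by Neg. Every other midpoint involves two non-register parameters, which no station does.

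So we need only avoid polynomially many nontrivial affine equations. Choose the parameters greedily among multiples of 1024, and translate them all if needed. The stations are then polynomially bounded.

Let $N$ be the largest station plus 512. Add an item $a_i$, called a *mark*, for every integer $i\in[1,N]$ outside all the intervals $(o(u),o(u)+200)$.

**Lemma 3.6.** *There are polynomially many auxiliary items, and 14 levels with polynomial relative weights, such that the following holds whatever lighter levels are added. In every local optimum, up to similarity, $a_i=(i,0)$ and each variable represents a value in its domain. These levels contribute a known constant. Every change of a variable within its domain is a legal move that preserves this contribution.*

Below these levels we put the two levels of rewards. Up to additive constants, they are expressed by triplets as follows.

- **Unary terms.** Let $o=o(u)$ and let $\theta\in[-1,65]$ be an integer. The conditions $u\le\theta$ and $u\ge\theta$ compare $|a_ou|$ with $|a_oa_{o-4-2\theta}|$. The indicator of a closed interval or a point is the sum of two such indicators, minus 1. The window $(-2,2]$ needs only $u\le2$, because $(o,0)$ is occupied.
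- **Sum terms.** Use $|a_iu|=|a_iv|$ with $i=(o(u)+o(v))/2+4+\kappa$. This mark exists, because the midpoint is a multiple of 256 that is not a station and $2\le4+\kappa\le102$.
- **Avg, Check and Ext.** Use $|za|=|zr|$ for the first two and $|az|=|ar|$ for the third.
- **Turn and $[w=\beta_w]$.** Require equal distances from $a_{o(w)}$.
- **Sq and Root.** Let $w$ be vertical and $u$ horizontal, and use $|uw|=|u\,a_{o(w)-1024}|$. With $s=4+2u$ and $t=4+2w$, this says $(512-s)^2+t^2=(512+s)^2$. That is exactly $(2+w)^2=\mu(2+u)$.

Every local optimum thus satisfies the hypothesis of Lemma 3.5, and an algebraic circuit reads $x$ from its distances. Its value is a known constant plus a number in $[Lh(x),Lh(x)+L)$. There are only 16 levels, so the weights obey the stated bound.

**Higher dimensions.** For $d\ge3$, add items $X_1,\dots,X_{d-1}$ and put new levels before all others. For $j=3,\dots,d-1$, one level requires $X_j$ to be equidistant from its predecessors, with $|X_1X_j|=|X_1X_2|$. Each $X_j$ has infinitely many such locations, so the $X_j$ form a regular simplex.

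One more level requires every old item to be equidistant from all the $X_j$. This confines the old items to a plane containing no $X_j$, where they form a planar local optimum. Theorem 3.2 follows. ∎

### 3.3 Consequences for precision and for membership in $\mathsf{PLS}$

A real number is *constructible* if it is obtained from 1 by field operations and real square roots.

**Corollary 3.7.** *Fix $d\ge2$.*

1. *For unweighted instances, finding the value of a local optimum, or its list of satisfied triplets, is polynomial-time Turing equivalent to $\mathsf{PosSLP}$. Neither task reduces to a problem in $\mathsf{TFNP}$ unless $\mathsf{PosSLP}\in\mathsf{NP}\cap\mathsf{coNP}$.*
2. *A subfield of $\mathbb R$ contains the coordinates of some local optimum of every instance if and only if it contains all constructible numbers.*
3. *There are unweighted instances of size $\mathrm{poly}(k)$ in which every local optimum has aspect ratio at least $2^{2^k}$, and has coordinates generating a field of degree at least $2^k$ over $\mathbb Q$.*

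**Proof.** (1) Let $g$ be the identity, and let $h$ ignore its input and test the given $\mathsf{PosSLP}$ circuit. Then $b=1$, so weights can be replaced by repetitions. The value of any local optimum reveals the answer. Under a reduction to $\mathsf{TFNP}$, a guessed solution would certify either answer.

Conversely, local search on $m$ unweighted triplets makes at most $m$ moves. Run Lemma 3.3 from a rational embedding, storing numbers as circuits. Sign testing for circuits with rational constants, field operations and nested square roots reduces to $\mathsf{PosSLP}$ (Meiburg, 2026, Proposition 14).

(2) For any weights, this run ends at a local optimum with constructible coordinates. Conversely, given a constructible $\alpha$, take $g\equiv\alpha$ and $h(x)=[x=\alpha]$. Every local optimum then encodes $\alpha$ as the ratio of two register values. The position of a register $r$ on the axis is $1+(r-a_1)\cdot(a_2-a_1)/|a_1a_2|^2$. So $\alpha$ lies in the field generated by the coordinates.

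(3) Use $\alpha=2^{1/2^k}$, and begin the bounded program with $y_0=1$ and $y_{i+1}=y_i^2/\mu$ for $i<k$. The active chain contains a variable of value $y_k-2$. Its distance from a mark is $2y_k=2\mu^{1-2^k}\le2^{-2^k}$, while $|a_1a_2|=1$. ∎

## 4 Hardness for strict triplets and for growing dimension

Like the higher-dimensional gadgets of Yan et al. (2025), our reduction uses ties between distances. The numerical difficulty remains when ties earn nothing.

**Theorem 4.1.** *Let $d=2$, let weights be given in binary, and count a triplet as satisfied only if $|xy|<|xz|$. The value version is $\mathsf{PosSLP}$-hard. There are instances with $O(k)$ items in which every local optimum has aspect ratio at least $2^{2^k}$.*

The idea is that a pair of points at distance $\epsilon$ allows compass constructions with error $O(\epsilon)$. Two almost tangent circles then force a new pair at distance $O(\epsilon^2)$, and we iterate.

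When the dimension grows, Lemma 3.3 no longer gives an efficient test of local optimality. This makes $\mathsf{NP}$-hardness possible even though a solution always exists.

**Theorem 4.2.** *Fix $\varepsilon>0$ and a polynomial-time computable function $d(n)$ with $n^\varepsilon\le d(n)\le n-5$ for all large $n$. With binary weights, the value version of LocalContrastive-Euclidean in dimension $d(n)$ is $\mathsf{NP}$-hard.*

The upper limit is tight up to an additive constant, since for $d\ge n-1$ a regular simplex satisfies every triplet. Both theorems are proved in Appendix B.

## Conclusion

Locally optimal triplet embeddings are captured by $\mathsf{PLS}$ on the line. From the plane onward, they encode all local search with exact arithmetic and square roots. Our bounds on precision are unconditional, while non-membership of the value version in $\mathsf{PLS}$ assumes $\mathsf{PosSLP}\notin\mathsf{NP}\cap\mathsf{coNP}$. We leave open the exact class for strict triplets, and the dimensions $n-4$, $n-3$ and $n-2$.

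## A Omitted proofs for Section 3

**Proof of Lemma 3.3.** Fix the item to be moved. Map its position $p$ to the unit sphere in $\mathbb R^{d+1}$ by
$$p\mapsto\frac{(2p,\ \|p\|^2-1)}{\|p\|^2+1}.$$
Each triplet containing the item has the form $\alpha\|p\|^2+\beta\cdot p+\gamma\le0$, so it becomes a halfspace.

Form the arrangement of the bounding hyperplanes. Add the facet hyperplanes of $[-2,2]^{d+1}$. Also add the axis-parallel hyperplanes through the north pole and through the images of occupied points, so that these points become vertices.

The image $y$ of a free position lies in a bounded, relatively open face $F$. All points of $F$ on the sphere represent free positions with the same value. It suffices to find one of them.

Enumerate the centroids $q$ of at most $d+2$ vertices of the arrangement. Enumerate also the projections $z$ of the origin onto its flats, including the whole space. Our candidates are the centroids on the sphere and the intersections of the lines $qz$ with the sphere. There are polynomially many, and each needs at most one square root.

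Some centroid $q$ lies in $F$. If $\|q\|=1$, we are done. Otherwise $F$ has positive dimension, and there are two cases.

- If $\|q\|<1$, strict convexity at $y$ gives a vertex $z$ of $\overline F$ with $\|z\|>1$.
- If $\|q\|>1$, let $z$ be the unique point of $\overline F$ nearest the origin. It is the projection of the origin onto a flat, and either $z=y$ or $\|z\|<1$.

In both cases the segment $qz$ meets the sphere inside $F$. ∎

**Proof of Lemma 3.4.** The first two operations give halving and negation. They also give sums, differences and doubling whenever the result is in $[-1,1]$.

For $t\in[-1,1]$ we can compute $s(t)=((t+2)/4)^2$ by one squaring and ten doublings. Then
$$t^2=8\big(s(t)+s(-t)-\tfrac12\big),\qquad pq=\big(\tfrac{p+q}2\big)^2-\big(\tfrac{p-q}2\big)^2 .$$
Tests are given by $[p\ge0]=(1+\operatorname{sgn}p)/2$. A bit $\beta$ selects between two values through $\beta p+(1-\beta)q$. For $p>0$, ten halvings and the root operation give $\sqrt p$. A non-positive argument is first replaced by 1, and the result is discarded.

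Replace each input pair having $q\le0$ by $(0,1)$. Simulate addition, multiplication, negation, reciprocal and square root on pairs by
$$\big(\tfrac{pq'+p'q}2,\tfrac{qq'}2\big),\quad(pp',qq'),\quad(-p,q),\quad(pq,p^2),\quad(\sqrt{pq},q).$$
Return $(0,1)$ instead for a reciprocal with $p=0$ or a root with $p\le0$. A test gate returns $([p\ge0],1)$. All pairs stay in $[-1,1]\times(0,1]$. ∎

**Proof of Lemma 3.6.** Add items $A,B,P,Q$ and $R_1,\dots,R_J$, where $J=2N$. We show in order that the requirements of each level hold in every local optimum.

**Two base points.**

1. $|vA|=|vB|$ for all $v$ other than $A$, $B$ and the vertical variables.
2. $|AQ|\ge|AB|$.
3. $|AP|\ge|AQ|$ and $|PQ|\ge|PA|$.
4. $|Av|\ge|AP|$ for all $v\notin\{A,B,P,Q\}$.
5. $|AQ|\le|AB|$ and $|AP|\le|AB|$.

Call the bisector of $AB$ the *axis*. Given the preceding requirements, $|PQ|\ge|PA|$ says exactly that $P$ and $Q$ lie on opposite sides of the line $AB$. A violation in levels 1–4 is repaired by moving $v$, $Q$, $P$ or $v$, respectively, far along the axis in the appropriate direction.

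Two points of the axis are at distance $|AB|$ from $A$. If $|AQ|>|AB|$, both are free by levels 3 and 4. Moving $Q$ to the one on its side preserves levels 1–4 and gains on level 5. So $Q$ occupies one of them. If $|AP|>|AB|$, the other is free, and the same argument applies to $P$.

Normalize the axis so that $Q=0$ and $P=\frac12$. By level 4, no item on the axis lies between them.

**A ruler.** Put $R_0=Q$. Let $Z_j=P$ for odd $j$ and $Z_j=Q$ for even $j$.

6. $|R_jP|\le|R_jQ|$ for odd $j$, and the reverse for even $j\ge2$.
7. $|Z_jR_j|\ge|Z_jR_{j-1}|$, with relative weight $J+1-j$.
8. $|Qv|\ge|QR_J|$ for every mark or variable $v$.
9. $|Z_jR_j|\le|Z_jR_{j-1}|$, with relative weight $J+1-j$.

Violations in levels 6–8 are again repaired by moving far along the axis. On level 7, moving $R_j$ gains $J+1-j$ and loses at most $J-j$. Thus the $R_j$ alternate in sign, with $|QR_j|\ge|QR_{j-1}|+1$ for odd $j$ and $|QR_j|\ge|QR_{j-1}|$ for even $j$.

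Equality throughout would give the targets $1,-1,2,-2,\dots,N,-N$. Suppose that $R_j$ is the first item to miss its target. The later ruler items, the marks and the variables are all at least as far from $Q$ as $R_j$ is, so the target is free. Moving $R_j$ there preserves levels 1–8. On level 9 it gains $J+1-j$ and loses at most $J-j$. Hence all targets are attained.

**Marks and variables.** Move the origin to $O=R_{J-1}$. A triplet can now compare $|Ov|$ with any integer in $[1,2N]$. Below, $u$ ranges over the variables and $o=o(u)$.

10. $i\le|Oa_i|\le i+1$ and $o\le|Ou|\le o+199$.
11. $|Ou|\ge|Oa_o|$.
12. $|Oa_i|\le i$.
13. $|ua_{o-200}|=|ua_{o+200}|$ for vertical $u$.
14. The indicator of the domain of $u$, written with the unary terms of Step 3.

A violation on level 10 is repaired by moving into the corresponding interval of the positive axis. Together with level 8, this level places all marks and horizontal variables on the positive axis. A violation on level 11 is repaired by moving $u$ into $(o+1,o+2)$.

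For level 12, take the least $i$ with $|Oa_i|>i$. No other mark is at $(i,0)$. By level 10, a variable there would have station $i$, which level 11 forbids. So $a_i$ can move there, and this preserves the earlier levels. A violation on level 13 is repaired by moving $u$ to a free point $(o,t)$ with $0<t<1$.

Every variable now represents a value greater than $-2$, and all positions representing its domain satisfy levels 1–13. Only variables with the same station can occupy these positions. At least one position is free, because one of the following applies:

- the domain is infinite;
- the variable is alone at its station;
- the variable is a brake, which has two positions and only one horizontal competitor.

Hence level 14 puts each variable in its domain. Finally, the sets of positions representing the domains are pairwise disjoint and contain no marks or auxiliary items. This proves the last assertion. ∎

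## B Omitted proofs for Section 4

**Proof of Theorem 4.1.** We introduce items one at a time, each with its own level after all previous ones. If the triplets of a new item define a nonempty open set, they all hold in a local optimum. An *$\epsilon$-twin* of an item $X$ is a designated item $X^\circ$ with $0<|XX^\circ|\le\epsilon$. Identify the plane with $\mathbb C$ and put $\omega=e^{i\pi/3}$.

**Approximate compass constructions.** Fix a nominal configuration in which the circles about $Y_j$ through $X_j$, for $j=1,2$, cross transversally. Fix also a *selector*: a comparison with earlier items that holds at the desired crossing and strictly fails at the other.

Suppose that the actual items are close to their nominal positions and that the $X_j$ have $\epsilon$-twins. Add items $X_j'$ with
$$|X_jX_j'|<|X_jX_j^\circ|,\qquad |Y_jX_j|<|Y_jX_j'|.$$
Then add two items $Z,Z^\circ$. Each is required to satisfy the selector and to lie in both annuli $|Y_jX_j|<|Y_j\,\cdot|<|Y_jX_j'|$.

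By the inverse function theorem, for small $\epsilon$ this region is nonempty and lies within $O(\epsilon)$ of the desired crossing of the actual circles. That crossing is a Lipschitz function of the data. So $Z$ approximates it and has an $O(\epsilon)$-twin.

Start with *base items* at 0 and 1 that have $\epsilon$-twins. Construct $\omega$ without a selector, reflecting the picture if necessary. Select its twin by requiring it to be closer to this new item than 0 is.

Any fixed point of $\mathbb Z[\omega]$ can now be constructed by repeatedly reflecting a vertex $R$ of a unit triangle $PQR$, with selector $|ZP|<|ZR|$. Bisectors of lattice pairs are dense among all lines, since those with primitive difference $e$ have spacing $O(1/|e|)$. They therefore supply a selector for any fixed pair of crossings.

Consequently, every fixed compass construction with transversal crossings can be performed with $O(1)$ items, on inputs near their nominal positions. It multiplies a common bound on errors and twin distances by a constant.

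**Initial twins.** Given items $A,B$, add $C$ and then $D$ with
$$|CB|<|CA|<|AB|,\qquad |DB|<|DA|<|AB|,\qquad |DB|<|DC|<|CB|.$$
Both regions are nonempty: take $C$ near $B$ on $AB$, and $D$ near $B$ on the bisector of the acute angle $ABC$.

Of the six distances, $|AB|$ is the largest and $|DB|$ the smallest. Among four planar points, some three span an angle of at least $90^\circ$. Hence $|DB|\le|AB|/\sqrt2$. Repeating at both ends gives base items with $\epsilon_0$-twins, for any constant $\epsilon_0>0$.

**Squaring the precision.** Let $A=0$ and $U=1$ have $\epsilon$-twins. Construct $C_1\approx2$, $D_\pm\approx1+\omega^{\pm1}$ and $E\approx2+\omega$. Add $C_2$ with $|C_1C_2|<|C_1C_1^\circ|$, and require it to be closer than $C_1$ to both $D_+$ and $E$.

Then $C_2=2+O(\epsilon)$ and $\operatorname{Im}C_2>\operatorname{Im}C_1$. So some $C_j$ is off the real axis, and at least one of the open lenses
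$$\Lambda_j=\{Z:\ |AZ|<|AU|,\ |C_jZ|<|C_jU|\}$$
is nonempty. Every $Z\in\Lambda_j$ satisfies $|ZU|^2=O(\epsilon)$ by the parallelogram law. It also satisfies
$$1>|AZ|>|AC_j|-|C_jU|\ge1-O(\epsilon^2).\tag{1}$$

Add an item $V$, with relative weight 3 on $|AV|<|AU|$ and weight 1 on each $|C_jV|<|C_jU|$. Weight 4 is attainable on an open set, so $V\in\Lambda_1\cup\Lambda_2$.

Add $V^\circ$ with the same three triplets, and with $|D_\pm V^\circ|<|D_\pm V|$ of weight 3 each. Points just to the right of $V$ satisfy all the heavy triplets and at least one light triplet. Hence $V^\circ$ does too, and it lies in $\Lambda_1\cup\Lambda_2$.

The vector $V^\circ-V$ has positive inner product with both $D_\pm-V$. Its angle with the vector $V$ is therefore at most $30^\circ+o(1)$ as $\epsilon\to0$. By (1),
$$|VV^\circ|\le2\big(|AV^\circ|-|AV|\big)=O(\epsilon^2).$$

Repeat with $A$ and $U$ exchanged, and rescale. This gives new base items with $c\epsilon^2$-twins, for an absolute constant $c\ge1$. Take $\epsilon_0\le1/(2c)$ sufficiently small. After $k$ rounds and $O(k)$ items we have $\epsilon\le2^{-2^k}$, which proves the aspect ratio bound.

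**Arithmetic.** From $a\ne b$, one transversal crossing gives the equilateral apex $\bar\omega a+\omega b$. This yields rotations by $\omega^{\pm1}$ about 0, and hence negation. For nonzero reals it also yields $a+b=\bar\omega(\omega a)+\omega(\bar\omega b)$.

For real $a>\frac12$, intersect the unit circle with the circle about $a$ through 0. The circles through 0 about the two crossings meet again at $1/a$. All these crossings are transversal. For $a$ near 2, we then obtain
$$a^2=1+2\Big(\frac1{a-1}-\frac1{a+1}\Big)^{-1}.$$

Store a small real $x$ as the point $a=2+x$. Since $2+x^2=a^2+6-4a$, there are fixed constructions for $x\pm y$, for $x^2$, and for $4xy=(x+y)^2-(x-y)^2$. They work whenever $|x|,|y|\le2\delta$, where $1/\delta\ge8$ is a sufficiently large integer constant. The point $2+\delta$ also has a fixed construction.

Given a $\mathsf{PosSLP}$ circuit, replace its output $M$ by the nonzero integer $2M-1$, and let $s$ be the number of gates. Represent each gate as $p/q$ with $|p|\le\delta$ and $0<q\le\delta$. Use $(0,\delta)$ and $(\delta,\delta)$ for the constants, and
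$$(4pp',\,4qq'),\qquad(4pq'\pm4p'q,\,4qq')$$
for products, sums and differences. At the output, $|p|\ge q\ge\delta^{2^s}$.

The accumulated error is $2^{O(s)}\epsilon$. After $O(s)$ squaring rounds it is negligible compared with $\delta^{2^s}$. The item near $2+p$ is then closer to the item near 3 than to the base item 1 exactly when $p>0$. Put this triplet on a last level with weight 1, and make all other weights even. The parity of the value decides $\mathsf{PosSLP}$. ∎

**Proof of Theorem 4.2.** Given a graph on $\{1,\dots,k\}$, it is $\mathsf{NP}$-hard to find the least number of edges whose removal separates vertices $1,2,3$ pairwise (Dahlhaus et al., 1994). Choose $n$ polynomial in $k$ so that $d=d(n)$ is at least a sufficiently large constant times $k$. The items are $X_1,\dots,X_{d+1}$, $Y_1,Y_2,Y_3$, a probe $p$, and $n-d-5$ dummies.

**A simplex.** As in Section 3.2, one level per vertex makes $X_1,\dots,X_d$ a regular simplex. Normalize its edge length to $\sqrt2$. Add three levels:

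1. $X_{d+1}$ is equidistant from $X_1,\dots,X_d$, and $|X_dX_{d+1}|\le|X_dX_1|$. This defines a segment.
2. $|X_dv|\le|X_dX_{d+1}|$ for every item $v$ other than the $X_i$.
3. $|X_dX_{d+1}|\ge|X_dX_1|$.

The first two hold because their feasible sets are infinite. If the third fails, the endpoints of the segment are free, and moving $X_{d+1}$ to one of them improves the value. So we may identify the $X_i$ with the unit vectors of $\mathbb R^{d+1}$, and the ambient space with their affine hull.

**Three distinct lengths.** Let $s=\lfloor(d+1)/2\rfloor$ and $t=d+1-s$. On the next level, require each $Y_j$ to have a common distance at least $\sqrt2$ from the first $s$ vertices, and a common distance at most $\sqrt2$ from the other $t$.

The equalities define the line through the centroids of the two groups, which are at distance $\Delta=\sqrt{1/s+1/t}$. At signed distance $u$ from the first centroid, the two squared distances are
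$$1-1/s+u^2\qquad\text{and}\qquad1-1/t+(u-\Delta)^2.$$
The feasible set is thus the nondegenerate segment $\sqrt{1+1/s}\le u\le\Delta+\sqrt{1+1/t}$, which respects the earlier levels. The three items occupy distinct points of it. So the numbers $|X_jY_j|^2$, for $j=1,2,3$, are distinct and lie in $[2,2+\eta]$, where $\eta=O(s^{-1/2})$.

**The probe.** We claim that for all $e_1,\dots,e_k\in[0,\eta]$, infinitely many points $p$ satisfy $|pX_i|^2=2+e_i$ for $i\le k$ and $|pX_d|^2=2$. Put $I=\{1,\dots,k,d\}$ and $e_d=0$, and let $\bar e$ be the mean over $I$. The point
$$p_0=\sum_{i\in I}\Big(\frac1{k+1}-\frac{e_i-\bar e}2\Big)X_i$$
satisfies $|p_0X_i|^2=\gamma+e_i$ for all $i\in I$, where
$$\gamma=1-\frac1{k+1}-\bar e+\frac14\sum_{i\in I}(e_i-\bar e)^2\le1+\frac{(k+1)\eta^2}4<2.$$
Add to $p_0$ any vector of length $\sqrt{2-\gamma}$ orthogonal to the affine hull of these vertices. This proves the claim.

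Now add a level with $|X_jp|=|X_jY_j|$ for $j=1,2,3$. Add a last level with $|pX_i|=|pX_j|$ for every edge $ij$. By the claim, the first of these levels holds in a local optimum. The three terminals then have distinct distances from $p$, so the edges whose equalities fail separate them.

The claim also shows that every partition of the graph into three parts, with one terminal in each, is realized at a free position of $p$ that preserves all earlier levels. The failing edges therefore form a minimum separating set, and the value determines their number. ∎
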